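# Minimax Scoring Rules for Probabilistically Valid Factorizations under $L_p$ Additive Noise, $1<p\le\infty$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which loss should be used to fit a mixture of product distributions to a probability array corrupted by adversarial noise of entrywise $L_p$ norm $\epsilon$, $1<p\le\infty$, when the error bound may not depend on the size of the array. The losses we compare are averages over the observations (scoring rules), such as Maximum Likelihood, $L_2$ and the Bregman divergences.

The $\beta$-divergence with $\beta=3-2/p$ keeps every candidate that fits at least as well as the truth within $L_p$ distance $O(\epsilon^{\min\{\beta/2,\,2/\beta\}})$ of the truth. We prove that no scoring rule improves this guarantee, even in the leading constant as $\epsilon\to0$. For $p=\infty$ the optimal loss is cubic and its error is asymptotically $(3\epsilon^2)^{1/3}$, against order $\sqrt\epsilon$ for $L_2$.

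For global minimizers at any fixed rank $k\ge2$, we determine the best error exponent of symmetric strictly proper rules for every pair of noise and error norms $L_p,L_q$ with $p,q>1$. For any entrywise noise budget of super-linear power growth, we construct a Bregman divergence that is optimal in this class, up to a constant, in all symmetric norms at once.

## 1 Introduction

Our subject is the choice of the loss $L$ in the aspect model problem

$$\min_{P\in\mathcal Q_k} L(G,P). \tag{1}$$

Here $G$ is an $n_1\times\dots\times n_d$ probability array of co-occurrences, $d\ge2$, and

$$\mathcal Q_k=\Big\{\sum_{j=1}^k\lambda_j\otimes_{i=1}^d\mathbf u_i^j\ :\ \boldsymbol\lambda \text{ and all }\mathbf u_i^j\text{ are probability vectors}\Big\}.$$

The data are $G=P_0+E$, with a true model $P_0\in\mathcal Q_k$ and an unknown perturbation $E$. Cells are indexed by $x$, and all norms are entrywise.

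Relative entropy in eqn. 1 gives Maximum Likelihood (ML), which for $d=2$ is pLSA (Hofmann, 1999). Hazan and Shashua (2007) showed that ML can fail on large arrays however small $\|E\|_\infty$ is, whereas the $L_2$ solution always satisfies $\|P-P_0\|_\infty\le2\sqrt{\|E\|_\infty}$. They were looking for a loss whose error is commensurate with the noise. Comparing two losses leaves open which loss is best, and whether an error proportional to the noise is possible.

A *scoring rule* is a loss of the form

$$L(G,P)=\sum_xG_x\,\rho(x,P),\qquad \rho(x,P)\in(-\infty,\infty],\quad 0\cdot\infty=0,$$

up to an immaterial term depending on $G$ alone. No regularity is assumed, so this covers every M-estimator, with any penalty on $P$. The rule is *strictly proper* if $L(G,G)<L(G,P)$ for all probability arrays $P\ne G$ (Gneiting & Raftery, 2007). It is *symmetric* if $\rho(\pi x,\pi P)=\rho(x,P)$ for every permutation $\pi$ of the cells.

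Both properties hold for the Bregman divergences

$$D_w(G,P)=\sum_x\int_{G_x}^{P_x}(t-G_x)\,w(t)\,dt \tag{2}$$

with integrable $w>0$, for which $\rho(x,P)=\sum_y\int_0^{P_y}tw(t)\,dt-\int_0^{P_x}w(t)\,dt$. The weight $w(t)=t^{\beta-2}$ gives the $\beta$-divergence $D_\beta$ (Basu et al., 1998). Thus $D_2$ is half the squared $L_2$ distance. The limiting case $D_1$ is relative entropy, which is also symmetric and strictly proper.

The $\beta$-divergences are standard in non-negative factorization (Févotte & Idier, 2011), and update rules exist under simplex constraints (Leplat et al., 2020). The value of $\beta$ is usually matched to a presumed noise distribution, or hedged over several values (Gillis et al., 2019).

Choosing a loss by its worst case goes back to Huber (1964). Donoho and Liu (1988) showed that minimum distance estimators are automatically robust. In our setting, minimizing $\|G-P\|_p$ has error at most $2\|E\|_p$, but this criterion is not an average over observations. He and Simpson (1993) separated locally linear estimators from minimax ones under contamination, and Baraud et al. (2017) obtain Hellinger robustness by replacing a single loss with pairwise tests. Bao and Takatsu (2024) and Beretta et al. (2026) compare proper losses with norms. Our upper bounds rest on elementary comparisons of that kind, and the main novelty lies in the matching lower bounds. We know of no earlier determination of a minimax loss for $L_p$ noise with $p>1$, $p\ne2$.

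We make three contributions.

**[1]:** For $1<p\le\infty$, consider all candidates that fit the data at least as well as $P_0$. We find the smallest worst-case $L_p$ error that a scoring rule can guarantee for them, with its exact leading constant. It is attained by $D_{3-2/p}$.

**[2]:** For the global optimum of eqn. 1 at fixed rank $k\ge2$, we find the best exponent for noise in $L_p$ and error in $L_q$, $p,q>1$, among symmetric strictly proper rules. One explicit matrix defeats all these rules simultaneously.

**[3]:** For a noise budget $\sum_x\Psi(|E_x|)\le1$ of super-linear power growth, we give a formula for a weight $w$ that is optimal in the same class, up to a constant, in every symmetric norm.

All upper bounds hold for any size, order and rank. The lower bounds need one large alphabet, so "optimal" always refers to dimension-free guarantees. We write $p'=p/(p-1)$, with $\infty'=1$, and

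$$\beta_p=3-\frac2p .$$

## 2 In Favor of $\beta=3-2/p$

The $L_2$ bound of Hazan and Shashua uses only one property of the solution, namely $L(G,P)\le L(G,P_0)$. A bound based on this property holds for the global optimum over any model containing $P_0$, and for any local optimum that fits that well. We determine the best bound of this kind. With $\beta=\beta_p$ and $b=\beta(\beta-1)/2$, define

$$R_p(\epsilon)=\begin{cases}\epsilon+(b\,\epsilon^2)^{1/\beta},& 2\le p\le\infty,\\[2pt] \epsilon+(\epsilon^\beta/b)^{1/2},&1<p\le2.\end{cases}$$

**Theorem 1** *Fix $1<p\le\infty$ and let $\beta=\beta_p$.*

*(a) If probability arrays satisfy $\|G-P_0\|_p\le\epsilon$ and $D_\beta(G,P)\le D_\beta(G,P_0)$, then $\|P-P_0\|_p\le R_p(\epsilon)$.*

*(b) Let $n_1$ exceed a suitable polynomial in $1/\epsilon$, depending on $p$. For every scoring rule $L$ there are a probability array $G$ and $P_0,P\in\mathcal Q_1$ with*

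$$\|G-P_0\|_p\le\epsilon,\qquad L(G,P)\le L(G,P_0),\qquad \|P-P_0\|_p\ge(1-o(1))\,R_p(\epsilon).$$

*Here $o(1)\to0$ as $\epsilon\to0$, uniformly in $L$ and in the array size.*

**Proof:** see Appendix. □

The competing rule in (b) may be improper, asymmetric, discontinuous, and tuned to $\epsilon$ and to the array size. The optimal rule needs only $p$. The $L_2$ loss is the answer for $p=2$, and the answer tends to ML as $p\to1$. For $p=\infty$ it is the cubic loss

$$L_3(G,P)=\sum_x\Big(\tfrac13P_x^3-\tfrac12G_xP_x^2\Big).$$

The following ten cells, in arbitrary units and before normalization, illustrate the lower bound.

$$\begin{array}{c|c|ccccc|ccc|c}
P_0&3&1&1&0&0&0&2&1&1&2\\
G&3&0&0&1&1&1&1&2&2&3\\
P&0&0&0&1&1&1&1&2&2&3
\end{array}$$

The noise is at most 1 in every cell, and the error in the first cell is 3. Yet $P$ is a rearrangement of $P_0$, and corresponding level sets of the two carry the same $G$-mass. Averaged over relabelings of the cells, every scoring rule therefore gives them the same score.

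Hazan and Shashua also allow data that are not normalized. The improvement over $\sqrt\epsilon$ survives in that generality.

**Proposition 1** *Let $P_0,P$ be probability arrays and $E$ any real array with $\|E\|_\infty\le\epsilon$. If $L_3(P_0+E,P)\le L_3(P_0+E,P_0)$, then $\|P-P_0\|_\infty\le(18\epsilon^2)^{1/3}$.*

**Proof:** see Appendix. □

## 3 Global Optima of the Aspect Model

Theorem 1(b) exhibits a bad minimizer over the sub-model $\{P_0,P\}$. A loss could conceivably do better when minimized over all of $\mathcal Q_k$. We now show that for symmetric strictly proper rules and $k\ge2$ the exponent stays the same. We also let the error norm differ from the noise norm. Define

$$\alpha(p,q)=\min\Big\{1,\ \frac{p'}{q'},\ \frac{2}{\beta_p},\ \frac{\beta_q}{2}\Big\}.$$

**Theorem 2** *Let $1<p,q\le\infty$ and $0<\epsilon\le1$.*

*(a) Take $\beta=\beta_p$ if $p\ge2$, and $\beta=\beta_{\min\{q,2\}}$ if $p<2$. If probability arrays satisfy $\|G-P_0\|_p\le\epsilon$ and $D_\beta(G,P)\le D_\beta(G,P_0)$, then*

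$$\|P-P_0\|_q\le C_{p,q}\,\epsilon^{\alpha(p,q)}.$$

*(b) Let $k\ge2$ and $n_2\ge2k$, and let $n_1$ exceed a suitable polynomial in $1/\epsilon$, depending on $p$ and $k$. There are $P_0\in\mathcal Q_2$ and a probability array $G$ with $\|G-P_0\|_p\le\epsilon$ such that, for every symmetric strictly proper rule $L$, every minimizer $P$ of $L(G,\cdot)$ over $\mathcal Q_k$ satisfies*

$$\|P-P_0\|_q\ge c_k\,\epsilon^{\alpha(p,q)},\qquad c_k=2^{-O(k)}.$$

**Proof:** see Appendix. □

If the minimum is not attained, the lower bound holds eventually along every minimizing sequence. The same applies to Theorem 3 below.

The matrix in (b) contains signal rows and noise rows. A model of rank $k$ cannot reproduce the ordering of the entries in both kinds of rows. A majorization argument shows that every symmetric strictly proper rule chooses to give up the signal.

Note that $\alpha(p,q)=1$ exactly when $p\le2\le q$, and $L_2$ is then optimal. In every other case, no rule in the class has a dimension-free error proportional to the noise. Under $L_\infty$ noise the best exponents are $1/2$ for Frobenius error and $2/3$ for entrywise error.

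When $p=q$, the choice of $\beta$ is forced.

**Proposition 2** *Let $1<p\le\infty$, $k\ge2$ and $\gamma\ge1$. Let $u$ and $v$ be the smallest and largest of $2,\ \gamma,\ (\gamma-1)p'$. For $0<\epsilon\le1$ and large enough $n_1,n_2$, there are $P_0\in\mathcal Q_2$ and a probability array $G$ with $\|G-P_0\|_p\le\epsilon$ such that every minimizer $P$ of $D_\gamma(G,\cdot)$ over $\mathcal Q_k$ satisfies*

$$\|P-P_0\|_p\ge c_{k,p,\gamma}\,\epsilon^{u/v}.$$

*Moreover, $u/v<\alpha(p,p)$ unless $\gamma=\beta_p$.*

**Proof:** see Appendix. □

For $p=\infty$, the exponents of ML, $L_2$ and the cubic loss are therefore $0$, $1/2$ and $2/3$.

## 4 Beyond $L_p$ Noise

Let $\Psi:[0,\infty)\to[0,\infty]$ vanish at $0$ and be finite at some positive point. We assume *super-linear power growth*: for some $\eta>0$,

$$\Psi(s)/s^{1+\eta}\ \text{ is non-decreasing on }(0,\infty). \tag{3}$$

Call $E$ *admissible* if $\sum_x\Psi(|E_x|)\le1$. Put $\tau=\sup\{t\in(0,1]:\Psi(t)\le t\}$, which is positive by eqn. 3, and define

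$$w(t)=\begin{cases}1/\tau,&0\le t\le\tau,\\[4pt] \displaystyle\inf\Big\{\frac{\Psi(s)+t}{s^2}\ :\ 0<s\le t,\ \Psi(s)\le1\Big\},&\tau<t\le1.\end{cases} \tag{4}$$

Moving an entry of size $t$ by $s$ uses $\Psi(s)$ of the noise budget and $t$ of the unit probability mass. The weight $w(t)$ is thus the adversary's lowest price for a unit of squared error at level $t$.

**Theorem 3** *Assume eqn. 3 and let $k\ge2$. There is $c>0$, depending only on $k$ and $\eta$, with the following property. Let $P_0,G,P$ be probability arrays with $G-P_0$ admissible and $D_w(G,P)\le D_w(G,P_0)$. Then in every format with $n_2\ge2k$ and $n_1$ large enough there are $\tilde P_0\in\mathcal Q_2$ and a probability array $\tilde G$, with $\tilde G-\tilde P_0$ admissible, such that*

$$\|\tilde P-\tilde P_0\|\ge c\,\|P-P_0\|$$

*for every symmetric strictly proper rule $L$, every minimizer $\tilde P$ of $L(\tilde G,\cdot)$ over $\mathcal Q_k$, and every norm on finitely supported sequences that is invariant under permutations and sign changes.*

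**Proof:** see Appendix. □

In words, any error that $D_w$ can make is forced on all its competitors, up to a constant and possibly on a larger array.

As an example, suppose the noise is an $L_\infty$ perturbation of size $\epsilon$ plus a sampling error of $L_2$ norm $\sigma$, with $0<\epsilon,\sigma\le1$. This corresponds to $\Psi(s)=(s-\epsilon)_+^2/\sigma^2$. The Cauchy–Schwarz inequality and the choices $s=\epsilon$ and $s=\min\{t,\sigma\}$ give, for $t>\tau$,

$$\frac{t}{\epsilon^2+\sigma^2t}\le w(t)\le\min\Big\{\frac t{\epsilon^2},\frac2{\sigma^2}\Big\}.$$

Above $\tau$, the optimal loss behaves like the cubic loss on entries smaller than $\epsilon^2/\sigma^2$ and like $L_2$ on larger ones.

## 5 Summary

Under $L_p$ noise with $p>1$, the $\beta$-divergence with $\beta=3-2/p$ is minimax among dimension-free guarantees in two senses. For candidates that fit as well as the truth, it is optimal among all scoring rules, including the leading constant. For global optima at fixed rank $k\ge2$, it has the optimal exponent among symmetric strictly proper rules. Eqn. 4 extends the second statement to all budgets of super-linear power growth.

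We have not determined the exact constant for global optima, nor their behavior at rank one. The results concern the choice of loss and do not provide an algorithm for finding a global optimum.

## A Proofs of Theorems and Propositions

### A.1 Upper bounds

**Lemma 1** *Let $G,P$ be probability arrays, $h=P-G$, $\beta=\beta_p$ and $b=\beta(\beta-1)/2$. For $p\ge2$,*

$$\|h\|_\beta^\beta/b\ \le\ 2D_\beta(G,P)\ \le\ \|h\|_p^2 .$$

*For $1<p\le2$ both inequalities are reversed.*

**Proof:** Let $X=G+sh$, a probability array for $0<s<1$. Summing over the cells with $h_x\neq0$,

$$D_\beta(G,P)=\int_0^1 s\sum_xh_x^2X_x^{1-2/p}\,ds .$$

For $p\ge2$, Hölder's inequality bounds the inner sum by $\|h\|_p^2$. For $p\le2$ it gives the reverse bound, because

$$\sum_x|h_x|^p=\sum_x\big(h_x^2X_x^{1-2/p}\big)^{p/2}X_x^{1-p/2}\le\Big(\sum_xh_x^2X_x^{1-2/p}\Big)^{p/2}.$$

Next, $X_x\ge s|h_x|$ if $h_x>0$, and $X_x\ge(1-s)|h_x|$ if $h_x<0$. Substituting these values for $X_x$ turns the contribution of cell $x$ into $|h_x|^\beta/\beta$ or $|h_x|^\beta/(2b)$, respectively. For $p\ge2$ these are lower bounds, and $\beta\le2b$. For $p\le2$ they are upper bounds, and $\beta\ge2b$. □

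**Proof of Theorem 1(a):** We have $\beta\le p$ for $p\ge2$, and $\beta\ge p$ for $1<p\le2$. In the first case Lemma 1 gives

$$\|P-G\|_p^\beta\le\|P-G\|_\beta^\beta\le2b\,D_\beta(G,P_0)\le b\epsilon^2 .$$

In the second it gives $\|P-G\|_p^2\le2D_\beta(G,P_0)\le\|E\|_\beta^\beta/b\le\epsilon^\beta/b$. The triangle inequality finishes the proof. □

**Proof of Proposition 1:** Put $h=P-P_0$, $m=(P+P_0)/2$ and $S=\sum_xh_x^2m_x$. The hypothesis reads $D_3(P_0,P)\le\sum_xE_xh_xm_x$. Its left side equals $\sum_xh_x^2(P_{0x}+2P_x)/6\ge S/3$. Its right side is at most $\epsilon\sqrt S$ by Cauchy–Schwarz. Hence $\|h\|_\infty^3\le2S\le18\epsilon^2$. □

**Proof of Theorem 2(a):** It suffices to bound $\|P-G\|_q$, since the same bound then applies to $P=P_0$. A difference $h$ of probability arrays has $\|h\|_1\le2$, so interpolation gives $\|h\|_r\le2\|h\|_s^{s'/r'}$ for $1<r\le s$.

If $p\ge2$, Lemma 1 gives $\|P-G\|_\beta=O(\epsilon^{2/\beta})$. The resulting exponent in $L_q$ is $2/\beta_p$ when $q\ge\beta$, and $(2/\beta)\beta'/q'=p'/q'$ when $q<\beta$.

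If $p<2$, Lemma 1 with $\min\{q,2\}$ in place of $p$ gives $\|P-G\|_q=O(\|E\|_\beta^{\beta/2})$. When $\beta\ge p$ the exponent is $\beta/2\in\{1,\beta_q/2\}$. When $\beta<p$, necessarily $q<2$, and the exponent is $(\beta/2)p'/\beta'=p'/q'$. Each of these exponents is at least $\alpha(p,q)$. □

### A.2 The lower bound for all scoring rules

The first step is the classical device of averaging over a symmetry group.

**Lemma 2** *Let $A,G,B$ be probability vectors. Suppose that for every $v$ the sets $\{A=v\}$ and $\{B=v\}$ have the same cardinality and the same $G$-mass. Then for every scoring rule there is a permutation $\pi$ with $L(\pi G,\pi B)\le L(\pi G,\pi A)$. The same holds with $A$ and $B$ exchanged.*

**Proof:** Let $\bar\rho(x,P)$ be the average of $\rho(\pi x,\pi P)$ over all $\pi$. It is symmetric, and $B$ is a rearrangement of $A$. Hence one function $f$ satisfies both $\bar\rho(x,A)=f(A_x)$ and $\bar\rho(x,B)=f(B_x)$. By hypothesis $\sum_xG_xf(A_x)=\sum_xG_xf(B_x)$, so $L(\pi G,\pi A)$ and $L(\pi G,\pi B)$ have equal averages. If the first were strictly smaller for every $\pi$, its average would be finite and strictly smaller. □

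**Proof of Theorem 1(b):** Identify a probability vector $\mathbf u$ with $\mathbf u\otimes\mathbf e_1\otimes\dots\otimes\mathbf e_1\in\mathcal Q_1$, padding with zeros. It is then enough to construct triples to which Lemma 2 applies. For $p=2$, take $G=(\frac12,\frac12)$ and $A,B=G\pm\frac{\epsilon}{\sqrt2}(1,-1)$, which are $2\epsilon=R_2(\epsilon)$ apart.

Let $p\ne2$. For small $a>0$ and an integer $K$ chosen below, put $v_j=a(j/K)^{p'}$ for $0\le j\le K$. For $1\le j\le K$ put

$$\delta_j=v_j-v_{j-1},\qquad m_j=\lceil(a-v_j)/\delta_j\rceil,\qquad\theta_j=m_j\delta_j-(a-v_j)\in[0,\delta_j).$$

Let $\mu=\sum_j[m_j(v_j+v_{j-1})+v_j]$ and $\theta=\sum_j\theta_j<a$. Define the three vectors as follows.

| Cells | Number | $A$ | $G$ | $B$ |
|---|---|---|---|---|
| spike | $1$ | $0$ | $a$ | $a$ |
| rung $j$ | $m_j$ | $v_{j-1}$ | $v_{j-1}$ | $v_j$ |
| rung $j$ | $m_j$ | $v_j$ | $v_j$ | $v_{j-1}$ |
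| rung $j$ | $1$ | $v_j$ | $v_j-\theta_j$ | $v_{j-1}$ |
| reservoir | $K^2$ | $\frac{1-\mu}{K^2}$ | $\frac{1-\mu-a+\theta}{K^2}$ | $\frac{1-\mu}{K^2}$ |

All three are probability vectors provided $\mu+a\le1$.

*Level sets.* We may ignore the reservoir, where $A=B$. Fix $j\ge1$. There are $m_j+1$ cells with $A\ge v_j>B$, and their $G$-mass is $(m_j+1)v_j-\theta_j$. There are also $m_j+1$ cells with $B\ge v_j>A$, counting the spike, and their $G$-mass is $m_jv_{j-1}+a$. These masses agree by the definition of $\theta_j$. So $\{A\ge v_j\}$ and $\{B\ge v_j\}$ have equal cardinality and $G$-mass for all $j$, and Lemma 2 applies.

*Choice of $K$.* Implied constants depend only on $p$. We have

$$\frac{v_j+v_{j-1}}{\delta_j}=\frac{2j}{p'}+O(1),\qquad\sum_j(a-v_j)\,j=\frac{ap'K^2}{2(p'+2)}+O(aK).$$

Therefore $\mu=aK^2/(p'+2)+O(aK)$. Let $K$ be the largest integer with $\mu+a\le1$. Then $aK^2\to p'+2$ as $a\to0$. Since $m_j\le K^{p'}+1$, the number of cells is polynomial in $1/a$.

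*Distances.* Put $\lambda=(a^\beta/b)^{1/2}$, and note that $b=(p'+2)/p'^2$ and $\beta/2=1/2+1/p'$. On the reservoir, $G-A$ and $G-B$ have norm at most $aK^{-2/p'}=O(a^{1+1/p'})$. This is $o(a)$ and $o(\lambda)$. Also $\|(\theta_j)\|_p\le K^{1/p}ap'/K=o(a)$. Hence $\|G-A\|_p\sim a$.

For $p<\infty$, the mean value theorem and $(p'-1)(p-1)=1$ give $\delta_j^{p-1}=(ap'/K)^{p-1}(j+O(1))/K$. The rungs thus contribute to $\|G-B\|_p^p$ the amount

$$2\sum_j(a-v_j)\delta_j^{p-1}+O\big(K(a/K)^p\big)\ \sim\ \Big(\frac{ap'}K\Big)^p\frac{K^2}{p'+2}\ \sim\ \lambda^p.$$

For $p=\infty$, every $\delta_j$ equals $a/K\sim\lambda$ and every $\theta_j$ vanishes. In both cases $\|G-B\|_p\sim\lambda$.

*Conclusion.* Let $\zeta\to0$ slowly enough as $\epsilon\to0$. If $p>2$, choose $a$ so that $\lambda=(1-\zeta)\epsilon$. Take data $\pi G$, truth $\pi B$ and candidate $\pi A$, with $\pi$ from Lemma 2. The noise is at most $\epsilon$, and the error is at least $a\sim R_p(\epsilon)$.

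If $p<2$, choose $a=(1-\zeta)\epsilon$ and exchange the roles of $A$ and $B$. Now $a=o(\lambda)$, so the error is $(1+o(1))\lambda\sim R_p(\epsilon)$. □

### A.3 Lower bounds for global optima

Fix $k\ge2$ and put $M=2k(2k+1)2^k$. An *item* is a pair $(t,\delta)$ with $0<\delta\le t/k^2$. Its *tent* is

$$T_{t,\delta}(s)=(\delta-|s-t|)_+=(t+\delta-s)_++(t-\delta-s)_+-2(t-s)_+ .$$

For a finite list $Y$ of items, let $T_Y$ be the sum of their tents, $\mathrm{mass}(Y)$ the sum of their $t$'s, and $\|Y\|_p$ the $L_p$ norm of their $\delta$'s. For the loss $D_\gamma$, take $\phi''(t)=t^{\gamma-2}$ and put

$$J(Y)=\sum_{(t,\delta)\in Y}\big[\phi(t+\delta)+\phi(t-\delta)-2\phi(t)\big].$$

Comparing tents is related to the comparison of forecasters threshold by threshold in Schervish (1989). We use the following standard fact on majorization (Marshall et al., 2011). If two vectors $U,V$ of the same length have equal sums and $\sum_x(U_x-s)_+\le\sum_x(V_x-s)_+$ for all $s$, then $U$ is a convex combination of rearrangements of $V$.

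**Lemma 3** *Let $Y,Z$ be non-empty lists with $\mathrm{mass}(Y)+\mathrm{mass}(Z)\le1/M$. Let $n_1\ge M(|Y|+|Z|)$ and $n_2\ge2k$. There are a probability array $G$, $P_0\in\mathcal Q_2$ and $P_1\in\mathcal Q_k$ with the following properties.*

*(i) The non-zero entries of $G-P_0$ split into groups, one for each $(t,\delta)\in Z$, of at most $M$ entries of absolute value at most $k\delta$.*

*(ii) Suppose that $L$ is symmetric and strictly proper and $T_Z\ge T_Y$, or that $L=D_\gamma$ with $\gamma\ge1$ and $J(Z)\ge J(Y)$. Let $P\in\mathcal Q_k$ satisfy $L(G,P)\le L(G,P_1)$. Then one can assign distinct cells $x$ to the items $(t,\delta)\in Y$ so that $|P_x-P_{0x}|\ge\delta$.*

**Proof:** *Construction.* For $\mathbf v\in\mathbb R^k$ let

$$r(t,\mathbf v)=(t+v_1,\,t-v_1,\,\dots,\,t+v_k,\,t-v_k).$$

Let $\sigma\in\{\pm1\}^k$ be non-constant, with $k_+$ positive and $k_-$ negative signs. Let $\mathbf v_\sigma$ equal $k_-$ at the positive positions and $-k_+$ at the others. It has sign pattern $\sigma$, sum zero, and entries of absolute value between $1$ and $k$.

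The matrix $G$ has the following rows:

- for each $(t,\delta)\in Y$, the two rows $r(t,\pm\delta\mathbf 1)$;
- for each $(t,\delta)\in Z$ and each non-constant $\sigma$, $2k+1$ copies of $r(t,\delta\mathbf v_\sigma)$;
- one constant row that brings the total mass to 1.

Place this matrix in a two-dimensional slice of the array, with zeros elsewhere. Obtain $P_0$ by replacing each $Z$-row with its mean $r(t,\mathbf 0)$, and obtain $P_1$ by doing this to each $Y$-row instead. Property (i) is immediate.

The rows of $P_0$ are non-negative combinations of $r(1,\pm\mathbf 1)$, so $P_0\in\mathcal Q_2$. Each row of $P_1$ has the form $r(t,\mathbf v)$ with $\sum_iv_i=0$ and $|v_i|\le t/k$. The identity

$$r(t,\mathbf v)=\sum_{i=1}^k(v_i+t/k)\;r(1,\mathbf e_i-\mathbf 1/k)$$

has non-negative coefficients and non-negative generators, so $P_1\in\mathcal Q_k$.

*Rank $k$ misses a sign pattern.* Map each row $r$ of $P$ within our matrix to $(r_{2i-1}-r_{2i})_{i\le k}\in\mathbb R^k$. The images lie in a cone generated by $k$ vectors. Some non-zero linear functional $f$ is non-negative on this cone: take $f=1$ on the generators if they are independent, and $f=0$ on them otherwise. Choose $\sigma\in\{\pm1\}^k$ with $\sigma_if_i\le0$ for all $i$. Then $f<0$ on the open orthant with signs $\sigma$. Consequently every row of $P$ has an index $i$ with

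$$\sigma_i(r_{2i-1}-r_{2i})\le0. \tag{5}$$

Suppose $\sigma$ is constant. For each $(t,\delta)\in Y$, the same expression equals $2\delta$ in the row $r(t,\delta\sigma)$ of $P_0$. One of the two cells therefore has error at least $\delta$, which is the conclusion of (ii). It remains to exclude a non-constant $\sigma$.

*Two properties of the loss.* The function $H(X)=L(X,X)$ is finite and symmetric. It is strictly concave, since for $X=sX_1+(1-s)X_2$ with $X_1\ne X_2$ and $0<s<1$,

$$H(X)=sL(X_1,X)+(1-s)L(X_2,X)>sH(X_1)+(1-s)H(X_2).$$

Also, $P_x\le P_y$ implies $\rho(x,P)\ge\rho(y,P)$. If $P_x=P_y$, symmetry gives equality. If $P_x<P_y$, then $\rho(y,P)$ is finite, and we may assume that $\rho(x,P)$ is finite too. For the transposition $\pi$ of $x$ and $y$,

$$(P_y-P_x)\big(\rho(x,P)-\rho(y,P)\big)=L(\pi P,P)-L(\pi P,\pi P)>0 .$$

*Excluding a non-constant $\sigma$.* In each row $r(t,\delta\mathbf v_\sigma)$ of $G$, eqn. 5 provides two cells $x,y$ with $G_x=t+\delta'$, $G_y=t-\delta'$, $\delta'\ge\delta$ and $P_x\le P_y$. Replace both entries by $t$ in every such row, and call the result $G'$. Mass has moved only to cells whose score is no larger, so

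$$L(G,P)\ge L(G',P)\ge H(G').$$

On the other hand, $\rho(\cdot,P_1)$ is constant on each $Y$-row, so $L(G,P_1)=H(P_1)$. We reach a contradiction by showing that $H(G')>H(P_1)$.

Averaging two entries $t\pm\delta'$ lowers $\sum_x(G_x-s)_+$ by $T_{t,\delta'}(s)\ge T_{t,\delta}(s)$. Hence, if $T_Z\ge T_Y$,

$$\sum_x(P_{1x}-s)_+-\sum_x(G'_x-s)_+\ \ge\ (2k+1)T_Z(s)-2k\,T_Y(s)\ \ge\ T_Y(s).$$

So $G'$ is a convex combination of rearrangements of $P_1$. It is not itself a rearrangement, because $T_Y\not\equiv0$. Strict concavity gives $H(G')>H(P_1)$.

For $L=D_\gamma$ we have $H(X)=\mathrm{const}-\sum_x\phi(X_x)$. If $J(Z)\ge J(Y)$, then directly $H(G')-H(P_1)\ge(2k+1)J(Z)-2kJ(Y)>0$. □

Put $\Lambda=2k^2$. We use two basic lists. The *spike* $S(a)$ is the single item $(\Lambda a,a)$. The *ladder* $\mathcal L(a,K)$ has $K-|j|$ copies of $(\Lambda a+ja/K,\ a/K)$ for each integer $|j|<K$. It has $K^2$ items and mass $\Lambda aK^2$, and

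$$T_{\mathcal L(a,K)}=T_{S(a)}. \tag{6}$$

Indeed, both sides equal $a(1-|j|/K)_+$ at the points $\Lambda a+ja/K$, $j\in\mathbb Z$, and both are affine in between.

**Proof of Theorem 2(b):** Let $c_0=1/(2\Lambda M)$ and $a=c_0K^{-2}$. Write $S=S(a)$ and $\mathcal L=\mathcal L(a,K)$, and let $\mathcal D$ consist of $K^2$ copies of $S$. Each of these lists has mass at most $1/(2M)$. Each pair in the following table has $T_Y=T_Z$.

| $Y$ | $Z$ | $\Vert Z\Vert_p/c_0$ | $\Vert Y\Vert_q/c_0$ | ratio of exponents |
|---|---|---|---|---|
| $S$ | $S$ | $K^{-2}$ | $K^{-2}$ | $1$ |
| $\mathcal D$ | $\mathcal D$ | $K^{-2/p'}$ | $K^{-2/q'}$ | $p'/q'$ |
| $S$ | $\mathcal L$ | $K^{-\beta_p}$ | $K^{-2}$ | $2/\beta_p$ |
| $\mathcal L$ | $S$ | $K^{-2}$ | $K^{-\beta_q}$ | $\beta_q/2$ |

Take a line whose ratio is $\alpha(p,q)$, write its two powers as $K^{-u}$ and $K^{-v}$, and set $K=\lceil\epsilon^{-1/u}\rceil$. By Lemma 3(i),

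$$\|G-P_0\|_p\le kM\|Z\|_p\le K^{-u}\le\epsilon.$$

By Lemma 3(ii), every minimizer has $L_q$ error at least $\|Y\|_q=c_0K^{-v}\ge(c_0/8)\epsilon^{v/u}$, since $v\le3$. □

**Proof of Proposition 2:** Up to constants, an item contributes $\delta^2t^{\gamma-2}$ to $J$. Consider three families of lists of mass at most $1/(2M)$, parametrized by their $L_p$ norm $z\le c_0$:

- the single item $(\Lambda c_0,z)$, with $J\asymp z^2$;
- the spike $S(z)$, with $J\asymp z^\gamma$;
- $m$ copies of $S(c_0/m)$, with $z=c_0m^{-1/p'}$ and $J\asymp z^{(\gamma-1)p'}$.

Each family realizes every $z\le c_0$ to within a factor of two. Take $Z$ from the family with exponent $u$, with $c_0\epsilon/2\le\|Z\|_p\le c_0\epsilon$. Take $Y$ from the family with exponent $v$, with $\|Y\|_p$ within a factor of two of $c'\epsilon^{u/v}$. For a small enough constant $c'$ we have $J(Z)\ge J(Y)$, and Lemma 3 gives the bound.

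For the last claim, let $\beta=\beta_p$, so that $\alpha(p,p)=\min\{2/\beta,\beta/2\}$. The function $g(\gamma)=(\gamma-1)p'/\gamma$ is increasing, and $g(\beta)=2/\beta$. If $\gamma>\beta$, then $u/v\le\min\{2/\gamma,1/g(\gamma)\}<\alpha(p,p)$. If $\gamma<\beta$, then $u/v\le\min\{g(\gamma),\gamma/2\}<\alpha(p,p)$. □

### A.4 General noise budgets

**Proof of Theorem 3:** Assume $P\neq P_0$, and let $C$ denote constants depending only on $\eta$. By eqn. 3, $\Psi(\kappa s)\le\kappa\Psi(s)$ for $0<\kappa\le1$. Moreover $\Psi(t)\le t$ for $t<\tau$, and $\Psi(t)>t$ for $\tau<t\le1$. On $(\tau,1]$ the function $w(t)/t$ is non-increasing, since it is an infimum of non-increasing functions over a growing set. The weight $w$ is therefore measurable, and it is positive and bounded. Write $\mathrm d(G_x,P_x)$ for the term of cell $x$ in eqn. 2.

*Step 1: the truth has bounded loss.* Fix a cell with $e=|G_x-P_{0x}|>0$, so that $\Psi(e)\le1$. Let $m=\max\{G_x,P_{0x}\}$. Split the integral $\mathrm d(G_x,P_{0x})$ into three ranges.

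- The range $t\le\tau$ contributes at most $e$.
- For $t>\max\{\tau,e\}$, the choice $s=e$ gives $w(t)\le(\Psi(e)+m)/e^2$. This range contributes at most $(\Psi(e)+m)/2$.
- For $\tau<t\le e$, the choice $s=t$ gives $w(t)\le2\Psi(t)/t^2\le2\Psi(e)t^{\eta-1}/e^{1+\eta}$. This range contributes at most $2\Psi(e)/\eta$.

Summing over the cells, $D_w(G,P)\le D_w(G,P_0)\le 7/2+2/\eta$.

*Step 2: a noise amplitude for each error.* To each cell with $P_x\ne P_{0x}$ we attach a pair $(h,s)$. Keep $e$ as above, and now put $f=|G_x-P_x|$ and $m=\max\{G_x,P_x\}$.

- If $f\le e$, take $h=s=e$.
- If $f>e$ and $m\le2\tau$, take $h=s=f/4$. Then $\Psi(s)\le s$.
- Otherwise take $h=f$, and choose $s\le m$ with $\Psi(s)\le1$ and $(\Psi(s)+m)/s^2\le2w(m)$.

In the last case $w\ge w(m)/2$ on $[m-f/2,m]$, so $\mathrm d(G_x,P_x)\ge w(m)f^2/16$. It follows that $(h/s)^2(\Psi(s)+m)\le32\,\mathrm d(G_x,P_x)$.

Round every $h$ and $s$ down to a power of two. Then $h\ge|P_x-P_{0x}|/16$, $s\le1$ and $\Psi(s)\le1$. Summing over all pairs and using Step 1,

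$$\sum\max\{h,s\}\le C,\qquad\sum\frac{h^2}{s^2}\big(\Psi(s)+\max\{h,s\}\big)\le C. \tag{7}$$

*Step 3: the lists.* For a pair with $h\ge s$, put $S(h)$ into $Y$ and $\mathcal L(h,h/s)$ into $Z$. Their tents agree by eqn. 6, and the ladder has $h^2/s^2$ items with $\delta=s$.

Group the remaining pairs by their value of $s$. Within a group, take intervals of lengths $2h$ in decreasing order and lay them end to end in $W=[\Lambda s-s,\Lambda s+s]$. Start a new layer whenever $W$ is full. The lengths are powers of two, so each layer except possibly the last is filled exactly and has $\sum h=s$. For each interval put the item $(t,h)$ into $Y$, where $t$ is its midpoint.

The tents in the first layer have height at most $s$. In any later layer the heights are at most the smallest $h$ of the preceding layer, which is at most $s^{-1}\sum h^2$ summed over that preceding layer. The tents of the whole group therefore add up to at most $s+s^{-1}\sum h^2$ on $W$, and they vanish outside $W$. Since $T_{\Lambda s,2s}\ge s$ on $W$, they are dominated by

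$$N_s=1+\Big\lceil\sum h^2/s^2\Big\rceil$$

copies of the item $(\Lambda s,2s)$. Put these copies into $Z$. Now $T_Z\ge T_Y$.

The values of $s$ are distinct powers of two, and halving $s$ at least halves $\Psi(s)+s$. So the sum of $\Psi(s)+s$ over the groups is at most 4. With eqn. 7 this gives $\sum_sN_s(\Psi(s)+s)\le C$. Altogether,

$$\mathrm{mass}(Y)+\mathrm{mass}(Z)\le C\Lambda,\qquad\sum_{(t,\delta)\in Z}\Psi(\delta/2)\le C.$$

*Step 4: scaling.* Take $C\ge1$ in these two bounds, and multiply both coordinates of every item by $\kappa=1/(C\Lambda M)$. The inequality $T_Z\ge T_Y$ is preserved and the total mass is at most $1/M$. Lemma 3 provides arrays $\tilde G$ and $\tilde P_0$. By part (i), in terms of the unscaled items,

$$\sum_x\Psi(|\tilde G_x-\tilde P_{0x}|)\le M\sum_{Z}\Psi(k\kappa\delta)\le2k\kappa M\sum_Z\Psi(\delta/2)\le1,$$

so the noise is admissible.

By part (ii), each minimizer $\tilde P$ has distinct cells, one for every $x$ with $P_x\ne P_{0x}$, at which its error is at least $\kappa h\ge\kappa|P_x-P_{0x}|/16$. A norm invariant under permutations and sign changes is monotone in the absolute values of the entries. The theorem follows with $c=\kappa/16$. □
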